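\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem*{claim*}{Claim}

\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\td}{td}
\newcommand{\E}{\mathbb{E}}

\title{{\Large\bf On the Approximate Population Monotonicity\\ of Graph-Restricted Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A graph-restricted game is a non-negative superadditive game on the vertices of a graph $G$ in which only connected groups create profit.
Let $\rho(G)$ be the least factor such that every game of this kind on $G$ has a population monotonic allocation scheme paying each coalition at least its value and at most $\rho(G)$ times its value.
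We determine $\rho(G)$ for every graph up to a squared logarithm.
If $d$ is the elimination distance of $G$ to graphs of maximum degree two, then $\rho(G)\le d+16$ and $\rho(G)=\Omega\big(d/\log^2(\tw(G)+2)\big)$, where $\tw(G)\le d+2$ is the treewidth.
The two bounds agree up to a constant factor when the treewidth is bounded, and one logarithmic factor is unavoidable in general.
In particular, $\rho$ is bounded on a class of graphs if and only if the class excludes some comb as a minor.

\medskip
\noindent\textbf{Keywords:} Cooperative game $\cdot$ Population monotonic allocation scheme $\cdot$ Interaction graph $\cdot$ Elimination distance

\noindent\textbf{Mathematics Subject Classification:} 05C57 $\cdot$ 05C83 $\cdot$ 91A12 $\cdot$ 91A43
\end{abstract}

\section{Introduction}

A graph-restricted game \cite{Myer77} models cooperation along the links of a network.
Imagine a list of projects, each with a profit and a team that must carry it out.
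The members of a team have to communicate, so every team is connected in the network.
Nobody works on two projects, and a coalition earns the largest total profit that its members can realize.
The independent set game \cite{DIN99,WXDX22} arises when all profits are one and every participant belongs to two teams; its network is a line graph.
Weighted matching games and games of packing vertex-disjoint paths or trees are further instances.

The core asks for a division of the profit from which no group wishes to break away.
A population monotonic allocation scheme (PMAS), due to Sprumont \cite{Spru90}, asks for such a division in every coalition, arranged so that a newcomer never lowers anyone's payoff.
Both may fail to exist, and it is then natural to ask by what factor the payments must exceed the profit.
For the core, the answer depends on the width of the network.
No excess is needed for any game exactly when the network is a forest \cite{LOW92}.
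Meir et al.\ \cite{MZER13} bounded the factor by the treewidth plus one, and Bousquet et al.\ \cite{BLV15} showed that on every network some game requires a fixed power of the treewidth, up to a constant.

PMASes have mostly been studied one family of games at a time.
Wang et al.\ \cite{WXDX22} characterized the independent set games that have one.
Their condition amounts to saying that the underlying graph has maximum degree at most one after the neighbors of pendant vertices are deleted.
Exact characterizations are also available for matching games \cite{XF22} and assignment games \cite{Soly22}, and, for the stronger property of convexity, for flow games \cite{XZF26}.
Immorlica et al.\ \cite{IMM08} bounded the factor for several families in terms of the number of players.
The structures that admit a PMAS in \cite{WXDX22,XF22} are very shallow, and Wang et al.\ asked what happens for other combinatorial optimization games and for link monotonic schemes.
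This raises a general question: which feature of a network plays for PMASes the role that treewidth plays for the core?

We show that it is a notion of depth.
Delete one vertex from each component of $G$, and repeat until the maximum degree is at most two.
Let $d(G)$ be the least number of rounds needed, and let $\rho(G)$ be the worst factor over all non-negative superadditive games on $G$.
We prove that
\[
\Omega\!\left(\frac{d(G)}{\log^2(\tw(G)+2)}\right)\le\rho(G)\le d(G)+16
\]
for every graph $G$.
Thus $\rho(G)=\Theta(d(G)+1)$ on graphs of bounded treewidth.
Cubic expanders show that one logarithm is needed; we do not know whether the second is.
The factor is bounded on a class of graphs precisely when the class excludes some comb as a minor, a comb being a path with one pendant vertex attached to each of its vertices.
Paths have factor at most $15$, however long they are and whatever the profits, while the comb on $n$ vertices has factor $\Theta(\log n)$.
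These are worst-case statements about a network, and they do not decide whether an individual game has a PMAS.

Section \ref{sec:prelim} fixes the terminology and recalls some facts on treewidth.
Section \ref{sec:main} proves the upper bound, then the lower bound, and combines them.
Section \ref{sec:discussion} compares the result with the core, transfers it to link monotonic schemes, and lists open problems.

\section{Preliminaries}
\label{sec:prelim}

Logarithms have base two, and asymptotic notation hides only absolute constants.
For vectors $y,y'\in\mathbb{R}_+^V$ we write $y(S)=\sum_{v\in S}y(v)$, and $y\wedge y'$ denotes the coordinatewise minimum.

\subsection{Game theory}

Let $G=(V,E)$ be a graph.
A \emph{graph-restricted game} on $G$ is a function $\gamma:2^V\to\mathbb{R}_+$ with $\gamma(\emptyset)=0$ that satisfies
\begin{enumerate}
\item[\textendash] \emph{superadditivity}: $\gamma(S\cup T)\ge\gamma(S)+\gamma(T)$ whenever $S\cap T=\emptyset$;
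\item[\textendash] \emph{locality}: $\gamma(S)$ is the sum of $\gamma(C)$ over the components $C$ of $G[S]$.
\end{enumerate}
Such a function is monotone.
For $\rho\ge1$, a \emph{$\rho$-PMAS} of $\gamma$ is a family of vectors $x_S\in\mathbb{R}_+^V$, one for each $S\subseteq V$ and vanishing outside $S$, that satisfies
\begin{enumerate}
\item[\textendash] \emph{approximate efficiency}: $\gamma(S)\le x_S(S)\le\rho\,\gamma(S)$ for all $S$;
\item[\textendash] \emph{monotonicity}: $x_S\le x_T$ whenever $S\subseteq T$.
\end{enumerate}
A $1$-PMAS is a PMAS.
Dividing by $\rho$ gives an equivalent version that never overspends and distributes at least a $1/\rho$ fraction of the profit.

Let $\rho(G)$ be the least $\rho$ such that every graph-restricted game on $G$ has a $\rho$-PMAS.
This is well defined: paying $\gamma(S)$ to every member of $S$ gives a $|V|$-PMAS, and the best factor for a fixed game is the optimum of a linear program.

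\subsection{Graph theory}

Graphs are finite and simple.
A non-empty vertex set is \emph{connected} if it induces a connected subgraph, and we identify components with their vertex sets.
The set $N(U)$ consists of the vertices outside $U$ with a neighbor in $U$.
Two sets $U$ and $U'$ \emph{touch} if $U'$ meets $U\cup N(U)$.
A \emph{claw} is a subgraph isomorphic to $K_{1,3}$, not necessarily induced.

A \emph{round} deletes at most one vertex from each component of the current graph.
The \emph{elimination distance} $d(G)$ to graphs of maximum degree two \cite{BD17} is the least number of rounds after which no claw remains.
For $T\subseteq V$, let $\td(G,T)$ be the least number of rounds after which all of $T$ has been deleted.
This is the focused treedepth of \cite{HLMR24}, and $\td(G,V)$ is the treedepth.
A sequence of rounds for $G$ restricts to one for any induced subgraph.
Since a round lowers the treewidth by at most one, $\tw(G)\le d(G)+2$.

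Throughout the paper, $k=\tw(G)+2$.
We use four standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item\label{g:nbrs} After $t$ rounds, every remaining component $D$ has $|N(D)|\le t$. Indeed, each round deletes at most one vertex of the component containing $D$.
\item\label{g:sep} For any non-negative vertex weights on an induced subgraph of $G$, one can delete at most $k$ vertices so that each component has at most half the total weight \cite{RS86}. Repeating this gives $\td(G,Y)\le k(1+\log|Y|)$ for non-empty $Y$.
\item\label{g:lca} Every $Y\subseteq V$ lies in a set $Y'$ with $|Y'|\le2k|Y|$ such that each component $K$ of $G-Y'$ has $|N(K)|\le2k$. To see this, root an optimal tree decomposition, mark a bag containing each vertex of $Y$, and close the marked set under lowest common ancestors. At most $2|Y|$ bags are marked, and every unmarked subtree borders at most two of them \cite{FLMS12}. Let $Y'$ be their union.
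\item\label{g:bramble} There is a \emph{bramble}, that is, a family of pairwise touching connected sets, whose smallest hitting set has $\tw(G)+1$ vertices \cite{ST93}.
\end{enumerate}

\section{Population monotonicity of graph-restricted games}
\label{sec:main}

\subsection{Schemes from elimination}

Very few networks guarantee an exact PMAS.
The obstruction is the one that Sprumont \cite{Spru90} found in assignment games.

\begin{example}
\label{ex:stars}
We have $\rho(G)=1$ if and only if every component of $G$ is a star, possibly with a single vertex.
On a star, pay each leaf $v$ the amount $\gamma(\{v\})$ and give the rest to the center.
This is a PMAS by superadditivity and locality.
A component that is not a star contains distinct edges $ab$, $bc$, $ce$, where possibly $e=a$.
Let $\gamma(S)$ be the maximum size of a matching inside $S$ that uses only these edges.
The coalitions $\{a,b\}$, $\{b,c\}$ and $\{a,b,c\}$ have value one, so a PMAS assigns them the same vector.
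Hence $x_{\{b,c\}}$ pays only $b$.
By symmetry it pays only $c$, which is impossible.
$\lhd$
\end{example}

For approximate schemes, a round of elimination costs at most one.

\begin{lemma}
\label{lem:round}
The number $\rho(G)$ is at most the maximum of $\rho(G[C])$ over the components $C$ of $G$.
Moreover, $\rho(G)\le\rho(G-u)+1$ for every vertex $u$ of a graph $G$ with at least two vertices.
\end{lemma}

\begin{proof}
By locality, schemes for the components can be added.
For the second assertion, take a $\rho(G-u)$-PMAS $x'$ of the restriction of $\gamma$ to $G-u$.
In a coalition $S$, pay the players other than $u$ according to $x'_{S\setminus\{u\}}$, and pay $\gamma(S)$ to $u$ if $u\in S$.
The payments are monotone, and their sum lies between $\gamma(S)$ and $(\rho(G-u)+1)\gamma(S)$.
\end{proof}

This lemma alone gives a logarithmic factor on paths.
We obtain a constant by paying only where smaller payments fall short, and then applying a covering argument of Vitali type.

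\begin{lemma}
\label{lem:path}
If $G$ is a path, then $\rho(G)\le15$.
\end{lemma}

\begin{proof}
Number the vertices from left to right, so that connected sets are intervals.
An interval $I$ has \emph{level} $j\in\mathbb{Z}$ if $2^j\le\gamma(I)<2^{j+1}$.
We treat the finitely many levels that occur in increasing order, and assign some intervals $I$ of level $j$ to pairs $(p,j)$ with $p\in I$.
A pair is \emph{active} in $S$ if $S$ contains an interval assigned to it.
In the vector $x_S$, each active pair $(p,j)$ pays $2^{j+1}$ to $p$.
Monotonicity is then automatic.

An interval $I$ of level $j$ is \emph{deficient} if the pairs of lower levels that are active in $I$ pay less than $\gamma(I)$ in total.
Let $\mathcal{F}_j$ consist of the inclusion-minimal deficient intervals of level $j$.
Let $p_1$ be the smallest right endpoint in $\mathcal{F}_j$, and assign all members containing $p_1$ to $(p_1,j)$.
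Repeat with the unassigned members to obtain $p_1<p_2<\cdots$.

A member assigned to $(p_r,j)$ lies to the right of $p_{r-1}$.
It also lies to the left of $p_{r+1}$, since otherwise it would properly contain the member that defines $p_{r+1}$.
Therefore
\begin{equation}
\label{eq:disjoint}
\text{intervals assigned to $(p_r,j)$ and $(p_{r'},j)$ are disjoint if $|r-r'|\ge2$.}
\end{equation}

An interval $I$ of level $j$ is either not deficient or contains a member of $\mathcal{F}_j$.
In both cases $x_I(I)\ge\gamma(I)$.
Locality and monotonicity give $x_S(S)\ge\gamma(S)$ for every $S$.

For the other inequality, choose for each pair active in $S$ one \emph{witness}, namely an interval inside $S$ assigned to it.
Repeatedly select a remaining witness $J$ of the highest level $j$, and discard all remaining witnesses that meet $J$, including $J$.
The discarded witnesses are of three kinds.
\begin{enumerate}
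\item[\textendash] At most three have level $j$, by \eqref{eq:disjoint}. Their pairs pay at most $3\cdot2^{j+1}\le6\gamma(J)$.
\item[\textendash] Those of lower level that lie inside $J$ belong to pairs active in $J$. These pay less than $\gamma(J)$, because $J$ is deficient.
\item[\textendash] The others contain an endpoint of $J$. By \eqref{eq:disjoint} there are at most four of each level, so their pairs pay at most $4\sum_{i<j}2^{i+1}\le8\gamma(J)$.
\end{enumerate}
The selected witnesses are disjoint subsets of $S$.
Hence $x_S(S)\le15\sum_J\gamma(J)\le15\gamma(S)$.
\end{proof}

\begin{lemma}
\label{lem:upper}
Every graph $G$ satisfies $\rho(G)\le d(G)+16$.
\end{lemma}

\begin{proof}
If $d(G)=0$, the components are paths and cycles, so Lemmas \ref{lem:round} and \ref{lem:path} give $\rho(G)\le16$.
The general case follows from Lemma \ref{lem:round} by induction on $d(G)$.
\end{proof}

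\subsection{Labels in approximate PMASes}
\label{sec:labels}

The lower bound uses only simple packing games.
Let $q\in\{2,3\}$, and let $Z_1,\dots,Z_q$ be disjoint non-empty vertex sets.
The associated \emph{connector game} assigns to $S$ the maximum number of disjoint connected subsets of $S$ that each meet all of $Z_1,\dots,Z_q$.
It is a graph-restricted game.

In Sections \ref{sec:labels}--\ref{sec:rounding}, we fix $G$ and a number $\rho\ge1$ such that \emph{every connector game on $G$ has a $\rho$-PMAS}.
Our aim is to bound $d(G)$ in terms of $\rho$.
As in the lower bounds of \cite{IMM08}, we look at large coalitions of small value.

\begin{lemma}
\label{lem:labels}
Let $Z_1,\dots,Z_q$ be as above.
There are vectors $y_z\in\mathbb{R}_+^V$, for $z\in Z_1\cup\dots\cup Z_q$, such that $y_z(V)\le\rho$ and
\[
(y_{z_1}\wedge\dots\wedge y_{z_q})(C)\ge1
\]
for every connected set $C$ with $C\cap Z_i=\{z_i\}$ for $i=1,\dots,q$.
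\end{lemma}

\begin{proof}
Let $x$ be a $\rho$-PMAS of the connector game.
For $z\in Z_i$, put $S_z=(V\setminus Z_i)\cup\{z\}$ and $y_z=x_{S_z}$.
The value of $S_z$ is at most one, so $y_z(V)\le\rho$.
A set $C$ as in the statement has value one and lies in every $S_{z_i}$.
Thus $x_C\le y_{z_i}$ for all $i$, while $x_C(C)\ge1$.
\end{proof}

We regard these vectors as vertex lengths.
The next lemma is the region growing method \cite{LR99,GVY96}, with a bound that depends only on the total length.
The length of a path includes both of its endpoints.

\begin{lemma}
\label{lem:region}
Let $H$ be a graph with non-negative vertex lengths $\ell$ of total at most $M$, where $M\ge1$.
There is a set $X$ of $O(M\log(2M))$ vertices such that any two vertices of a component of $H-X$ are joined, inside that component, by a path of length at most $1/4$.
\end{lemma}

\begin{proof}
Let $L=O(\log(2M))$ be the least positive integer with $2^L\ge24LM$, and put $\delta=1/(24L)$.
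Place in $X$ all vertices of length greater than $\delta$; there are at most $M/\delta$.
In the remaining graph $H'$, fix a vertex $v$.
Let $h(u)$ be the least length of a $v$--$u$ path in $H'$, and let $B(r)=\{u:h(u)\le r\}$.
We claim that some $r\in[2\delta,(2L+1)\delta]$ satisfies
\begin{equation}
\label{eq:ball}
|N_{H'}(B(r))|\le2\ell(B(r))/\delta.
\end{equation}

If $B(2\delta)$ has no neighbor in $H'$, take $r=2\delta$.
Otherwise $B(2\delta)$ contains a vertex $u$ with $h(u)>\delta$, so $\ell(B(2\delta))>\delta$.
As $2^L\delta\ge M$, some $i\in\{1,\dots,L\}$ has $\ell(B((2i+2)\delta))\le2\ell(B(2i\delta))$.
Choose $r$ uniformly in $[2i\delta,(2i+1)\delta]$.
A vertex $u$ is a neighbor of $B(r)$ only if $h(u)-\ell(u)\le r<h(u)$.
This has probability at most $\ell(u)/\delta$, and it forces $u\in B((2i+2)\delta)$.
The expected number of neighbors is therefore at most $2\ell(B(2i\delta))/\delta$, which proves the claim.

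Add $N_{H'}(B(r))$ to $X$, remove it and $B(r)$ from $H'$, and repeat.
The balls are disjoint, so \eqref{eq:ball} gives $|X|\le3M/\delta$.
They are the components of $H-X$, and $2r\le6L\delta=1/4$.
\end{proof}

Two terminal sets suffice to bound the treewidth.
The proof uses the fact that a minimum hitting set of a bramble is well linked, an idea found in Reed \cite{Reed97}.

\begin{lemma}
\label{lem:treewidth}
We have $k=O(\rho\log(2\rho))$.
\end{lemma}

\begin{proof}
Let $s=O(\rho\log(2\rho))$ be the bound of Lemma \ref{lem:region} for $M=\rho$, and put $m=\lfloor2s+8\rho\rfloor+1$.
Take a bramble $\mathcal{B}$ as in \ref{g:bramble} and a minimum hitting set $W$ of $\mathcal{B}$.
It suffices to prove $|W|\le2m+s$, so suppose otherwise.

Choose disjoint sets $Z_1,Z_2\subseteq W$ of size $m$, put $Z=Z_1\cup Z_2$, and take the vectors of Lemma \ref{lem:labels}.
For $z\in Z$, apply Lemma \ref{lem:region} to $G-Z$ with lengths $y_z$, obtaining a set $X_z$ with $|X_z|\le s$.
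Since $|Z\cup X_z|<|W|$, some component $K_z$ of $G-(Z\cup X_z)$ contains a member of $\mathcal{B}$.
In particular, the sets $K_z$ pairwise touch.

Every member of $\mathcal{B}$ touches $K_z$, and hence lies in $K_z$ or meets $N(K_z)$.
So $(W\cap K_z)\cup N(K_z)$ is a hitting set.
Its size is at most $|W|-|Z|+|Z\cap N(K_z)|+s$.
The minimality of $W$ gives $|Z\setminus N(K_z)|\le s$.

Call $z'\in Z$ \emph{bad} for $z$ if $z'\notin N(K_z)$ or $y_z(z')\ge1/4$.
At most $s+4\rho<m/2$ vertices are bad for $z$.
Hence there are $z_1\in Z_1$ and $z_2\in Z_2$ neither of which is bad for the other.
Since $K_{z_1}$ and $K_{z_2}$ touch, we can connect $z_1$ to $z_2$ using a path $P_2\subseteq K_{z_2}$ and a path $P_1\subseteq K_{z_1}$, where $y_{z_i}(P_i)\le1/4$.
The connected set $C=\{z_1,z_2\}\cup P_1\cup P_2$ satisfies
\[
(y_{z_1}\wedge y_{z_2})(C)\le y_{z_2}(z_1)+y_{z_2}(P_2)+y_{z_1}(P_1)+y_{z_1}(z_2)<1,
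\]
contrary to Lemma \ref{lem:labels}.
\end{proof}

\subsection{Pendant vertices in general graphs}
\label{sec:cells}

Lemma \ref{lem:labels} says nothing about connected sets that pass through additional terminals.
It is therefore most useful when the terminals are pendant vertices, which no path needs to cross.
A general graph may have none.
We find vertices that behave like pendant ones and are spread widely enough to account for $d(G)$.

A \emph{cell} is a connected set $Q$ such that $|N(Q)|\le2k$ and $G[Q]$ contains $2k+1$ vertex-disjoint claws.
Let $\mathcal{Q}$ be a maximal family of inclusion-minimal cells no two of which touch.

For $Q\in\mathcal{Q}$, extend the $2k+1$ claws to a spanning tree of $G[Q]$.
This tree has at least $2k+1$ vertices of degree at least three, and hence at least $2k+3$ leaves.
For each vertex of $N(Q)$, mark one of its neighbors in $Q$.
Choose three unmarked leaves $z_Q^1,z_Q^2,z_Q^3$, and let $Q^\circ$ be the rest of $Q$.
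Then
\begin{equation}
\label{eq:spare}
\text{$Q^\circ$ is connected, and every vertex of $N(Q)\cup\{z_Q^1,z_Q^2,z_Q^3\}$ has a neighbor in $Q^\circ$.}
\end{equation}
Put $T=\{z_Q^1:Q\in\mathcal{Q}\}$.

\begin{lemma}
\label{lem:cells}
We have $d(G)=O(\td(G,T)+k\log k)$.
\end{lemma}

\begin{proof}
Delete $T$ in $t=\td(G,T)$ rounds, and let $D$ be a remaining component.
By \ref{g:nbrs}, $|N(D)|\le t$.
Let $\mathcal{Q}_D$ consist of the members of $\mathcal{Q}$ that touch $D$.
Each of them is connected and has a vertex outside $D$, so it meets $N(D)$.
Thus $|\mathcal{Q}_D|\le t$, and the set
\[
Y=N(D)\cup\bigcup_{Q\in\mathcal{Q}_D}\big(N(Q)\cup\{z_Q^1\}\big)
\]
has at most $t(2k+2)$ vertices.
Enlarge it to $Y'$ by \ref{g:lca}.
By \ref{g:sep}, we can delete $Y'\cap D$ from $D$ in $O(k\log(k(t+1)))=O(t+k\log k)$ further rounds.
Here we use $t+1\le k(1+t/k)$ and $k\log(1+t/k)\le2t$.

Let $K$ be a component of $G-Y'$ that meets $D$.
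Then $K\subseteq D$ and $|N(K)|\le2k$.
We show that $K$ is not a cell.
If $K$ touches some $Q\in\mathcal{Q}$, then $Q\in\mathcal{Q}_D$, so $K$ avoids $N(Q)$ and $z_Q^1$.
It is then a proper subset of $Q$, and the minimality of $Q$ applies.
If $K$ touches no member of $\mathcal{Q}$, then $K$ contains no minimal cell, by the maximality of $\mathcal{Q}$.

Consequently $G[K]$ has at most $2k$ disjoint claws.
Deleting the vertices of a maximal family of disjoint claws takes at most $8k$ rounds and leaves no claw.
\end{proof}

Call a family $(y_a)_{a\in T}$ of vectors in $\mathbb{R}_+^V$ a \emph{labeling of mass $R$} if $y_a(V)\le R$ for all $a\in T$ and
\begin{equation}
\label{eq:triple}
(y_a\wedge y_b\wedge y_c)(C)\ge1\quad\text{for every connected set $C$ and all $a,b,c\in T\cap C$.}
\end{equation}
The vertices $a,b,c$ need not be distinct, and $C$ may contain other vertices of $T$.

\begin{lemma}
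\label{lem:labeling}
The set $T$ has a labeling of mass $12\rho$.
\end{lemma}

\begin{proof}
We may assume $\mathcal{Q}\ne\emptyset$.
Apply Lemma \ref{lem:labels} to $Z_i=\{z_Q^i:Q\in\mathcal{Q}\}$ for $i=1,2,3$, and let $Z$ be the union of these sets.
Let $w_Q$ be the sum of the three vectors belonging to $z_Q^1,z_Q^2,z_Q^3$.
For $a=z_Q^1$, define a new vector by
\[
y'_a(u)=
\begin{cases}
w_Q(u)&\text{if }u\notin Z,\\
w_Q(Q')&\text{if }u\in Z\cap Q'\text{ with }Q'\in\mathcal{Q}.
\end{cases}
\]
Then $y'_a(V)\le4w_Q(V)\le12\rho$.

Let $C$ be a connected set containing $a_i=z_{Q_i}^1$ for $i=1,2,3$.
Let $\mathcal{Q}'$ consist of the cells of $\mathcal{Q}$ that meet $C\cap Z$, and put
\[
C'=(C\setminus Z)\cup\bigcup_{Q\in\mathcal{Q}'}Q^\circ\cup\{z_{Q_1}^1,z_{Q_2}^2,z_{Q_3}^3\}.
\]
Adjacent vertices of $Z$ lie in the same cell, since distinct members of $\mathcal{Q}$ do not touch.
Together with \eqref{eq:spare}, this shows that $C'$ is connected.
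Moreover $C'\cap Z_i=\{z_{Q_i}^i\}$.
Writing $w=w_{Q_1}\wedge w_{Q_2}\wedge w_{Q_3}$, Lemma \ref{lem:labels} gives
\[
1\le w(C')\le w(C\setminus Z)+\sum_{Q\in\mathcal{Q}'}\min_i w_{Q_i}(Q)\le(y'_{a_1}\wedge y'_{a_2}\wedge y'_{a_3})(C).
\qedhere
\]
\end{proof}

\subsection{From labels to elimination}
\label{sec:rounding}

It remains to turn a labeling into a short sequence of rounds.
The two lemmas of this subsection hold for any $T\subseteq V$.
For a linear order $\sigma$ of $V$, let
\[
A_\sigma(a)=\{u:u\text{ is the first vertex of some connected set containing }a\}.
\]
If every round deletes the first vertex of each component, then $a$ is deleted in round $|A_\sigma(a)|$.

We first make this number small on average.
A labeling is a fractional version of the sets $A_\sigma(a)$, related to the linear program for search trees on trees in \cite{SKZ25}.
Recursive separation and summation over geometric scales are familiar from hierarchical clustering \cite{CC17} and average-case search \cite{Szy25}.
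The third terminal in \eqref{eq:triple} is what allows us to use the overlap of two labels as a length function.

\begin{lemma}
\label{lem:average}
If $T$ has a labeling of mass $R$, then there is a random order $\sigma$ such that $\E|A_\sigma(a)|=O(R\log k)$ for every $a\in T$.
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to find, for each probability distribution $\pi$ on $T$, an order $\sigma$ with $\sum_a\pi(a)|A_\sigma(a)|=O(R\log k)$.
For a connected set $D$ with $\pi(D)>0$, let $\pi_D$ be $\pi$ conditioned on $D$, and put
\[
M_D=\E\,(y_a\wedge y_b)(D),
\]
where $a$ and $b$ are drawn independently from $\pi_D$.
By \eqref{eq:triple}, $M_D\ge1$.

\begin{claim*}
There is a set $X_D\subseteq D$ of size $O(M_D\log k)$ such that every component $K$ of $G[D]-X_D$ has $\pi_D(K)\le5/6$.
\end{claim*}

If $M_D\ge k$, this follows from \ref{g:sep}.
Suppose $M_D<k$, and call a pair $(a,b)$ \emph{light} if $(y_a\wedge y_b)(D)\le6M_D$.
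A random pair is light with probability at least $5/6$.
For each light pair, Lemma \ref{lem:region} applied to $G[D]$ with lengths $y_a\wedge y_b$ gives a set $X_{ab}$ of size $O(M_D\log k)$.
If none of these sets is as claimed, then each $G[D]-X_{ab}$ has a component $K_{ab}$ with $\pi_D(K_{ab})>5/6$.

Draw $a,b,c$ independently from $\pi_D$.
The event that $(a,b)$ is light and $c\in K_{ab}$ has probability greater than $25/36>2/3$.
So for some triple this event and its two cyclic shifts all occur.
The components $K_{ab}$, $K_{bc}$ and $K_{ca}$ have a common vertex $v$, since each has $\pi_D$-measure greater than $5/6$.
Join $v$ to $c$ by a path of $(y_a\wedge y_b)$-length at most $1/4$, and join it to $a$ and to $b$ in the corresponding way.
The union $C$ of the three paths has $(y_a\wedge y_b\wedge y_c)(C)\le3/4$.
This contradicts \eqref{eq:triple} and proves the claim.

Apply the claim to every component $D$ of $G$ with $\pi(D)>0$, and recursively to the components of $G[D]-X_D$ of positive measure.
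Let $\mathcal{D}$ be the family of sets that arise.
The order $\sigma$ lists the sets $X_D$ generation by generation, followed by all other vertices.
Thus $X_D$ precedes $D\setminus X_D$.

Let $\pi(a)>0$ and let $C$ be a connected set containing $a$.
If $D$ is the smallest member of $\mathcal{D}$ containing $C$, then $C$ meets $X_D$, so the first vertex of $C$ lies in $X_D$.
Hence $A_\sigma(a)\subseteq\bigcup_{D\ni a}X_D$, and
\begin{equation}
\label{eq:cost}
\sum_a\pi(a)|A_\sigma(a)|\le\sum_{D\in\mathcal{D}}\pi(D)|X_D|\le O(\log k)\sum_{D\in\mathcal{D}}\pi(D)M_D.
\end{equation}

For $u\in V$ and $\tau\ge0$, let $g(u,\tau)=\pi\{a\in T:y_a(u)>\tau\}$, and let $g_D(u,\tau)$ be the same quantity with $a$ restricted to $D$.
Then
\[
\sum_{D\in\mathcal{D}}\pi(D)M_D=\sum_{u\in V}\int_0^\infty\sum_{D\ni u}\frac{g_D(u,\tau)^2}{\pi(D)}\,d\tau.
\]
Fix $u$ and $\tau$, and write $g=g(u,\tau)$.
Each term of the inner sum is at most $\min\{\pi(D),g^2/\pi(D)\}$.
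The members of $\mathcal{D}$ containing $u$ form a chain, in which each measure is at most $5/6$ of the preceding one.
So the terms with $\pi(D)\le g$ sum to at most $6g$, and so do the terms with $\pi(D)>g$.
It follows that
\[
\sum_{D\in\mathcal{D}}\pi(D)M_D\le12\sum_{u\in V}\int_0^\infty g(u,\tau)\,d\tau=12\sum_a\pi(a)y_a(V)\le12R.
\]
Substituting in \eqref{eq:cost} completes the proof.
\end{proof}

Next we remove the randomness.
The proof follows the heavy component left by each small separator, in the manner of the tangles of Robertson and Seymour \cite{RS91}.

\begin{lemma}
\label{lem:derandomize}
If a random order $\sigma$ satisfies $\E|A_\sigma(a)|\le R'$ for all $a\in T$, then $\td(G,T)\le448R'$.
\end{lemma}

\begin{proof}
Put $p_a(u)=\Pr[u\in A_\sigma(a)]$.
A vector $\nu\in[0,1]^V$ is \emph{$s$-shared} on a set $D$ if $\nu(V)=s$ and $(\nu\wedge p_a)(V)\ge s/2$ for all $a\in T\cap D$.

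\begin{claim*}
Let $D$ be connected, let $\nu\in\mathbb{R}_+^V$ satisfy $\nu(D)>0$, and let $s$ be a positive integer.
There is $X\subseteq D$ with $|X|\le8s$ such that, for each component $K$ of $G[D]-X$, either $\nu(K)\le\frac45\nu(D)$ or some vector supported in $D$ is $2s$-shared on $K$.
\end{claim*}

We may assume that every $X\subseteq D$ with $|X|\le8s$ leaves a component $K(X)$ of $G[D]-X$ with $\nu(K(X))>\frac45\nu(D)$.
This component is unique, and it can only shrink as $X$ grows.
Starting from $X=\emptyset$, add the $\sigma$-first vertex of $K(X)$ to $X$, and do this $2s$ times.
The resulting set $X_\sigma$ is contained in $A_\sigma(a)$ for every $a\in K(X_\sigma)$.
Define
\[
f(v)=\Pr[v\in K(X_\sigma)],\qquad\nu'(v)=\Pr[v\in X_\sigma].
\]
Then $\nu'(V)=2s$, and for $a\in T\cap D$,
\begin{equation}
\label{eq:shared}
(\nu'\wedge p_a)(V)\ge\sum_u\Pr[u\in X_\sigma\text{ and }a\in K(X_\sigma)]=2sf(a).
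\end{equation}

For $\theta$ uniform in $[1/2,3/4]$, the set $X=\{v\in D:f(v)<\theta\le f(v)+\nu'(v)\}$ has expected size at most $8s$.
Fix $\theta$ with $|X|\le8s$.
Adjacent vertices $u,v\in D$ satisfy $f(u)\le f(v)+\nu'(v)$.
Hence either $f<\theta$ throughout $K(X)$ or $f\ge\theta$ throughout $K(X)$.
The first case is impossible, as it would give
\[
\tfrac45\nu(D)<\E\,\nu(K(X_\sigma))=\sum_{v\in D}\nu(v)f(v)\le\nu(D)-\tfrac14\nu(K(X))<\tfrac45\nu(D).
\]
So $f\ge1/2$ on $K(X)$, and $\nu'$ is $2s$-shared on $K(X)$ by \eqref{eq:shared}.
Every other component has weight less than $\nu(D)/5$.
This proves the claim.

For a connected set $C$ that meets $T$, let $\Phi(C)=\max_{a\in T\cap C}p_a(C)$, which is at most $R'$.
We prove $\td(G[C],T\cap C)\le448\Phi(C)$ by induction on $|C|$.

Start with $D=C$ and $s=1$, and let $\nu$ be the distribution of the first vertex of $C$.
Since $\nu\le p_a$ for all $a\in T\cap C$, it is $1$-shared on $C$.
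While $D$ meets $T$ and $\nu(D)>s/4$, perform the following step.
Delete the set $X$ of the claim, using at most $8s$ rounds, and continue separately in each component $K$ of $G[D]-X$.
Keep $\nu$ and $s$ if $\nu(K)\le\frac45\nu(D)$, and otherwise replace them by the $2s$-shared vector and $2s$.

The current vector is always supported in $C$ and $s$-shared on the current component.
As $(4/5)^7<1/4$, each branch of the process makes at most seven steps with any one value of $s$.
Also $s\le|V|$, so the process ends.
A branch whose steps use values at most $s$ takes at most $56(1+2+4+\dots+s)\le112s$ rounds.

Suppose a branch ends in a component disjoint from $T$.
Its last step was applied to a set meeting $T$ on which an $s$-shared vector exists.
Then $\Phi(C)\ge s/2$, and the branch takes at most $224\Phi(C)$ rounds.

Suppose instead that it ends in a component $D$ that meets $T$, with final value $s$.
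Then $\nu(D)\le s/4$, so every $a\in T\cap D$ has $p_a(C\setminus D)\ge s/2-s/4=s/4$.
Hence $D\ne C$ and $\Phi(D)\le\Phi(C)-s/4$.
By induction, at most $112s+448\Phi(D)\le448\Phi(C)$ rounds suffice in total.
\end{proof}

\subsection{A characterization by depth}

We can now combine the two directions.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c>0$ such that every graph $G$ satisfies
\[
\frac{c\,d(G)}{\log^2(\tw(G)+2)}\le\rho(G)\le d(G)+16.
\]
The lower bound remains valid if only connector games are allowed in the definition of $\rho(G)$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:upper}.
Suppose that every connector game on $G$ has a $\rho$-PMAS, and let $T$ be the set of Section \ref{sec:cells}.
Lemmas \ref{lem:labeling}, \ref{lem:average} and \ref{lem:derandomize} give $\td(G,T)=O(\rho\log k)$.
By Lemma \ref{lem:cells},
\begin{equation}
\label{eq:final}
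d(G)=O\big((\rho+k)\log k\big).
\end{equation}
Finally, $k=O(\rho\log k)$.
This is trivial if $\rho\ge k$, and otherwise it follows from Lemma \ref{lem:treewidth}.
Hence $d(G)=O(\rho\log^2k)$.
\end{proof}

Since $\tw(G)\le d(G)+2$, the lower bound is always $\Omega\big(d(G)/\log^2(d(G)+4)\big)$.
Since $\rho(G)\ge1$, the theorem gives $\rho(G)=\Theta(d(G)+1)$ on each class of bounded treewidth, with constants depending on the class.
The next example shows that this fails for general graphs.

\begin{example}
\label{ex:expander}
Let $G$ have $n\ge2$ vertices and maximum degree at most three, and let $\gamma$ be any graph-restricted game on $G$.
For $u\in S$, put
\[
x_S(u)=\max\{\gamma(C)/|C|:u\in C\subseteq S,\ C\text{ connected}\}.
\]
This scheme is monotone, and $x_S(S)\ge\gamma(S)$ by locality.
Let $C_u$ attain the maximum, and put $m=\lceil(\log n)/4\rceil$.
The players with $|C_u|>m$ receive at most $n\gamma(S)/m$ in total.

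If two sets $C_u$ and $C_v$ of size at most $m$ intersect, then $u$ and $v$ are at distance at most $2m-2$.
A ball of this radius has at most $4^m$ vertices.
So the remaining players can be split into $4^m$ classes within which the sets $C_u$ are disjoint, and each class receives at most $\gamma(S)$.
Thus $\rho(G)\le n/m+4^m=O(n/\log n)$.

Cubic expanders have treewidth $\Omega(n)$ \cite{GM09}, and therefore $d(G)=\Omega(n)$.
Hence the squared logarithm in Theorem \ref{thm:main} cannot be replaced by $o(\log(\tw(G)+2))$.
$\lhd$
\end{example}

The \emph{comb with $m$ teeth} consists of a path on $m$ vertices, its \emph{spine}, and one pendant vertex attached to each vertex of the spine.

\begin{corollary}
\label{cor:comb}
For a class $\mathcal{G}$ of graphs, the following are equivalent:
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\rho$ is bounded on $\mathcal{G}$;
\item $d$ is bounded on $\mathcal{G}$;
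\item some comb is not a minor of any graph in $\mathcal{G}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} shows that (i) and (ii) are equivalent.

If a graph has a comb minor with $2m+1$ teeth, then one with $m$ teeth survives any round.
A graph with a comb minor with three teeth contains a claw.
So a comb minor with $m$ teeth forces $d\ge\log m-O(1)$, and (ii) implies (iii).

For the converse, let $G$ be connected with $d(G)\ge2m+1$, and let $r$ be any vertex.
We show by induction on $m\ge1$ that $G$ has a comb minor with $m$ teeth in which the branch set of the first spine vertex contains $r$.
Grow a path $P$ from $r$ for as long as its last vertex has exactly one neighbor outside $P$.
Since $G$ is not a path, the final vertex $v$ has two neighbors $z,z'$ outside $P$.

Some component $K$ of $G-\{v,z\}$ has $d(G[K])\ge2m-1$.
It is disjoint from $P$, because $P-v$ is either empty or a component without a claw.
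If $K$ touches $\{v\}$, take $P$ as the first branch set and $z$ as its tooth.
Otherwise $K$ touches $\{z\}$ and $z'\notin K$, and we take $P\cup\{z\}$ with the tooth $z'$.
If $m>1$, apply the induction hypothesis to $G[K]$, starting from a neighbor of this branch set.
\end{proof}

Repeatedly deleting the middle vertex of the spine shows that the comb with $m$ teeth has $d\le\log m+O(1)$.
Together with the proof above, this gives $\rho=\Theta(\log m)$ for $m\ge2$.

\section{Discussion}
\label{sec:discussion}

The core and PMASes respond to different features of a network.
The worst-case factor for the core is bounded exactly on classes of bounded treewidth \cite{MZER13,BLV15}, that is, on classes excluding a planar minor.
By Corollary \ref{cor:comb}, the factor for PMASes is bounded exactly on classes excluding a comb.
On a comb, every coalition of every graph-restricted game has a non-empty core, yet some game requires a logarithmic factor once these allocations must be monotone.
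Pendant vertices are what make an exact PMAS possible in independent set games \cite{WXDX22}.
As players of a general game they have the opposite effect, because each of them can switch a project on without helping any other.

Theorem \ref{thm:main} also applies to the link monotonic schemes of Slikker \cite{Sli05}, when the rewards come from a graph-restricted game $\gamma$ with $\gamma(\{v\})=0$ for all $v$.
For $L\subseteq E$, let $r(L)$ be the sum of $\gamma(C)$ over the components $C$ of $(V,L)$.
A link monotonic scheme with factor $\rho$ consists of non-negative payoff vectors that are non-decreasing in $L$, pay nothing to players isolated in $L$, and have total between $r(L)$ and $\rho\,r(L)$.
A $\rho$-PMAS yields such a scheme by paying each component $C$ according to $x_C$.
Conversely, such a scheme yields a $\rho$-PMAS by taking $L=E(G[S])$.
Connector games vanish on singletons, so both bounds of Theorem \ref{thm:main} hold for the worst-case factor of these schemes.

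Two questions remain open.
The first is whether $\rho(G)=\Omega\big(d(G)/\log(\tw(G)+2)\big)$ for all graphs, which would match Example \ref{ex:expander}.
By \eqref{eq:final}, this holds whenever $d(G)$ exceeds a sufficiently large constant multiple of $k\log k$, so only graphs whose depth is close to their treewidth are in doubt.
The second is whether $\rho(G)=\Theta(d(G)+1)$ for all planar graphs.

\end{document}
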